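\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{The Exact Cost of Building an ELM Network from Frozen Subnetworks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A large Extreme Learning Machine (ELM) can be assembled from subnetworks, but its optimal solution revises every old output weight whenever a subnetwork is added. Incremental algorithms that freeze the old weights are known to converge slowly. In this paper we determine how much is lost by freezing when the best training criterion is used. For symmetric networks with any activation function, the number of frozen neurons needed to match kernel ridge regression is the log-determinant of the regularized kernel, up to one logarithmic term. For every neuron distribution in general position, each frozen neuron lowers the log-determinant of the error operator by asymptotically exactly one. For an arbitrary bounded distribution, about $K^2$ frozen neurons, times a logarithm, match a whole regularized network of $K$ neurons on every target, and the square is necessary. For ReLU networks on the $d$-sphere, frozen weights attain the optimal squared error $m^{-1-3/d}$ of a fully retrained network of size $m$, whereas the classical incremental ELM cannot beat $m^{-3/(d+3)}$. For sigmoid networks, retraining can converge exponentially and freezing never does.
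\end{abstract}

\section{Introduction}
Large learning models are often built piece by piece. Each time a piece is added, one must decide whether the earlier pieces should be trained again. It is therefore natural to ask how good a model can be if every piece is trained once and then left alone.

The Extreme Learning Machine (ELM) \cite{elm} is a convenient setting for this question. Its hidden neurons are drawn at random, and only its output weights are learned. Tu et al.\ \cite{tu} showed that the optimal output weight of a whole ELM network is a linear transformation of the optimal output weights of its subnetworks. The transformation is dense in general, so adding a subnetwork changes all existing weights. They left for future work a theory of the criteria by which subnetworks should be trained recursively to form a large network.

Several such criteria are in use. Huang et al.\ \cite{ielm} proposed the incremental ELM (I-ELM), which fits each new neuron to the current residual and freezes its weight. Huang and Chen \cite{cielm} accelerated it by rescaling the old network at every step, and Feng et al.\ \cite{emelm} recomputed all weights. Wang and Li \cite{scn} also responded to slow convergence by retraining some or all of the old weights.

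On the theoretical side, the I-ELM residual follows a noiseless stochastic gradient recursion, and Berthier et al.\ \cite{bbg} showed that such recursions are limited by the regularity of the random vectors. Monte Carlo weights \cite{rr} never need revision and give squared error $O(1/m)$ with $m$ neurons. Griebel and Oswald \cite{go} obtained the same order for a rescaled iteration. Faster rates are known for the whole network \cite{bachq}, and two-stage control variates \cite{ogc} can be read as a frozen construction with two large subnetworks. For Gaussian and similar features, the whole network is described precisely by an effective dimension \cite{jacot,dllm}. We know of no earlier work that determines the best error attainable when neurons or small subnetworks are frozen as they arrive.

In this paper we determine that error. The optimal criterion fits each subnetwork in a norm that measures what the later subnetworks will be unable to remove. Our main theorem solves the resulting recursion for symmetric networks, for every target and every size. The answer is a log-determinant. A second theorem shows that a determinant law persists without symmetry, and a third compares frozen and whole networks for arbitrary neuron distributions. For ReLU neurons it follows that freezing costs only a constant factor in network size, provided that the final size is known. We also show that this proviso is necessary, and that in dimension $d>3$ one rescaling per step removes it.

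Section II describes the model. Section III proves the three theorems, and Section IV derives two training algorithms. Section V works out the ReLU and sigmoid cases, and Section VI concludes.

\section{A Brief Review of Incremental Extreme Learning Machines}
Let $\rho$ be the distribution of the inputs and let $\cH=L^2(\rho)$. If $\rho$ is the empirical distribution of a training set, then $\cH$ is finite dimensional and all errors below are training errors. A hidden neuron is a random element $h\in\cH$, obtained by applying an activation function with random input weights. Neurons are independent and identically distributed, and we normalize them so that $\|h\|\le1$. The kernel operator is
\[
\Sigma=\E[hh^*]\ne0,
\]
where $hh^*$ denotes the map $f\mapsto\ip hf h$. Its positive eigenvalues are $\sigma_1\ge\sigma_2\ge\cdots$, with orthonormal eigenvectors $u_j$. We write $\preceq$ for the order of quadratic forms and $\|f\|_P^2=\ip f{Pf}$. Logarithms are natural, and determinants on $\cH$ are Fredholm determinants.

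A network with neurons $h_1,\dots,h_m$ has the hidden layer matrix $H=[h_1,\dots,h_m]:\R^m\to\cH$. For a target $f\in\cH$, the cost of an output weight $W$ is
\begin{equation}\label{cost}
\|f-HW\|^2+\lambda\|W\|^2,\qquad\lambda\ge0 .
\end{equation}
Several outputs can be treated one at a time. The \emph{whole network} minimizes (\ref{cost}) over all of $W$.

Now let the neurons arrive in $r$ subnetworks $H_1,\dots,H_r$ of size $b$, so that $m=rb$. A \emph{frozen rule} chooses the output weight $W_t$ of subnetwork $t$ before seeing $H_{t+1},\dots,H_r$, and never changes it. There is no other restriction. The weight $W_t$ may be any measurable function of $H_1,\dots,H_t$ and an independent random seed, and the rule may depend on $f$, on $m$ and on the neuron distribution. The residuals are
\[
e_0=f,\qquad e_t=e_{t-1}-H_tW_t .
\]
For example, I-ELM is the frozen rule with $b=1$, $\lambda=0$ and $W_t=\ip{h_t}{e_{t-1}}/\|h_t\|^2$.

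We call the neuron distribution \emph{balanced} if the projection of $h$ onto each eigenspace of $\Sigma$ has almost surely constant norm. In that case
\begin{equation}\label{bal}
\ip h{\psi(\Sigma)h}=\tr\big(\Sigma\,\psi(\Sigma)\big)\quad\text{a.s.}
\end{equation}
for every bounded function $\psi$. Symmetry gives many examples. If $h=Uh_0$, with $U$ uniformly distributed in a compact group of orthogonal operators, then every $U$ commutes with $\Sigma$ and the distribution is balanced. This covers any activation function when inputs and input weights are uniform on a sphere. It also covers any periodic radial basis function with uniform inputs and centers.

\section{Relationship between an ELM Network and Its Frozen Subnetworks}
We first identify the best frozen rule. For a bounded operator $P\succeq0$, define $\cR_b(P)$ by
\begin{equation}\label{ric}
\ip f{\cR_b(P)f}=\E\min_{w\in\R^b}\big\{\|f-Hw\|_P^2+\lambda\|w\|^2\big\},
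\end{equation}
where $H$ consists of $b$ random neurons. Solving the least squares problem gives
\begin{equation}\label{ric2}
\cR_b(P)=P-\E\big[PH(\lambda I+H^*PH)^{\dagger}H^*P\big].
\end{equation}
By (\ref{ric}), the map $\cR_b$ is monotone and $0\preceq\cR_b(P)\preceq P$. When $\lambda=0$ it is also positively homogeneous. Using powers for iterates, put
\[
P_{b,r}=\cR_b^{\,r}(I),\qquad P_m=P_{1,m},\qquad R_m=\cR_m(I).
\]
The expected cost of the whole network is $\ip f{R_mf}$. The next lemma is the standard dynamic programming argument for linear-quadratic control with random matrices \cite{bertsekas}.

\begin{lemma}\label{dp}
The least expected cost of a frozen rule with $r$ subnetworks of size $b$ is $\ip f{P_{b,r}f}$. It is attained by
\begin{equation}\label{crit}
W_t\in\arg\min_w\ \|e_{t-1}-H_tw\|_{P_{b,r-t}}^2+\lambda\|w\|^2 .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $V_t=\|e_t\|^2_{P_{b,r-t}}+\lambda\sum_{s\le t}\|W_s\|^2$. Since $H_t$ is independent of the past, (\ref{ric}) gives $\E V_t\ge\E V_{t-1}$, with equality under (\ref{crit}). Finally, $V_0=\ip f{P_{b,r}f}$ and $V_r$ is the cost.
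\end{IEEEproof}

In particular $R_m\preceq P_{b,r}\preceq P_m$ when $m=rb$. For two subnetworks and $\lambda>0$, the criterion has a simple meaning. The first block of the whole solution is $(\lambda I+H_1^*CH_1)^{-1}H_1^*Cf$, where
\[
C=I-H_2(\lambda I+H_2^*H_2)^{-1}H_2^* .
\]
The matrix $\lambda I+H_1^*CH_1$ is the Schur complement used in \cite{tu}. Criterion (\ref{crit}) replaces the unknown $C$ by its expectation.

The real task is to understand $P_m$ for large $m$. Define
\begin{gather*}
B_\tau=(I+\tau\Sigma)^{-1},\qquad \ell(\tau)=\log(1+\tau\sigma_1),\\
\Phi(\tau)=\lambda\tau+\log\det(I+\tau\Sigma).
\end{gather*}
The number $\ip f{B_\tau f}=\min_v\{\|f-\Sigma^{1/2}v\|^2+\|v\|^2/\tau\}$ is the optimal cost of kernel ridge regression with parameter $1/\tau$. Our main theorem counts the frozen neurons needed to reach it.

\begin{theorem}\label{main}
Let $m\ge1$ and $\tau>0$. If the neuron distribution is balanced, then
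\begin{align}
m\ge\Phi(\tau)+\ell(\tau)&\ \Longrightarrow\ P_m\preceq B_\tau,\label{up}\\
m\le\Phi(\tau)-\ell(\tau)&\ \Longrightarrow\ P_m\succeq B_\tau.\label{low}
\end{align}
For an arbitrary distribution, (\ref{up}) holds with $\Phi(\tau)$ replaced by $\lambda\tau+\int_0^\tau L(u)\,du$, where $L(u)=\operatorname{ess\,sup}\ip h{B_uh}$.
\end{theorem}

\begin{IEEEproof}
We begin with an arbitrary distribution. Fix $u\ge0$ and put $s=1/(\lambda+L(u))$. By (\ref{ric2}) and the inequality $1-x\le1/(1+x)$,
\begin{equation}\label{step}
\cR_1(B_u)\preceq B_u-sB_u\Sigma B_u\preceq B_{u+s}.
\end{equation}
Consider the strictly increasing function
\[
\Psi_+(u)=\lambda u+\int_0^uL(v)\,dv+\ell(u),
\]
and let $x=s\sigma_1/(1+u\sigma_1)$. For $v\in[u,u+s]$ we have $B_v\succeq B_u/(1+x)$, hence $L(v)\ge L(u)/(1+x)$. Also $\ell(u+s)-\ell(u)=\log(1+x)\ge x/(1+x)$. Therefore
\[
\Psi_+(u+s)-\Psi_+(u)\ge\frac1{1+x}+\frac x{1+x}=1 .
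\]
Now define
\begin{equation}\label{sched}
\tau_0=0,\qquad\tau_{k+1}=\tau_k+\frac1{\lambda+L(\tau_k)} .
\end{equation}
Monotonicity and (\ref{step}) give $P_m\preceq B_{\tau_m}$, and we have shown that $\Psi_+(\tau_m)\ge m$. If $m\ge\Psi_+(\tau)$, then $\tau_m\ge\tau$ and $P_m\preceq B_\tau$. In the balanced case $L(u)=\tr(\Sigma B_u)$ by (\ref{bal}). This is the derivative of $\log\det(I+u\Sigma)$, so (\ref{up}) follows.

For (\ref{low}), let
\[
\Psi_-(u)=\Phi(u)-\ell(u)=\lambda u+\sum_{j\ge2}\log(1+u\sigma_j).
\]
This function is concave. Under the hypothesis of (\ref{low}) it is not identically zero, so its derivative is positive. Fix $u$, and write $q_j=\sigma_j/(1+u\sigma_j)$ and $S=\lambda+\sum_jq_j$. By (\ref{bal}),
\[
\cR_1(B_u)=B_u-B_u\Sigma B_u/S .
\]
This operator is the identity on the kernel of $\Sigma$. The reciprocal of its eigenvalue on $u_j$ is
\[
\frac{1+u\sigma_j}{1-q_j/S}=1+\sigma_j\Big(u+\frac1{S-q_j}\Big).
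\]
Since $S-q_j\ge S-q_1=\Psi_-'(u)$, we obtain
\[
\cR_1(B_u)\succeq B_{u'},\qquad u'=u+1/\Psi_-'(u).
\]
Concavity gives $\Psi_-(u')\le\Psi_-(u)+1$. After $m$ steps from $u=0$ we reach a value $u$ with $P_m\succeq B_u$ and $\Psi_-(u)\le m\le\Psi_-(\tau)$. Hence $u\le\tau$, which proves (\ref{low}).
\end{IEEEproof}

The two thresholds differ only in whether the largest eigenvalue is counted twice or omitted. Both conclusions are operator inequalities, so they hold for each individual target.

For comparison, the formulas of \cite{jacot,dllm} for Gaussian and similar features approximate the whole network by the same operator $B_\tau$, with $\tau$ determined by
\[
m=\tau\Phi'(\tau)=\lambda\tau+\sum_j\frac{\tau\sigma_j}{1+\tau\sigma_j}.
\]
We do not use those formulas, but they help to interpret the theorem. A whole network spends at most one neuron on each eigendirection, whereas a frozen network spends $\log(1+\tau\sigma_j)$. The log-determinant is familiar from sequential learning as the information gain \cite{srinivas}.

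Theorem~\ref{main} suggests that, for $\lambda=0$, each frozen neuron lowers $\log\det P_m$ by one. This is true without any symmetry, and subnetworks of fixed size do not improve it. We say that the neurons are in \emph{general position} if any finite number of them are almost surely linearly independent.

\begin{theorem}\label{nat}
Let $\lambda=0$, let the neurons be in general position, and fix $b$. As $m=rb\to\infty$,
\begin{equation}\label{onenat}
m\le-\log\det P_{b,r}\le(1+o(1))\,m,
\end{equation}
and $P_{b,r}\succeq e^{-o(m)}I$. Consequently, if frozen rules reach expected squared errors $\varepsilon_1,\dots,\varepsilon_k$ on nonzero orthogonal targets $f_1,\dots,f_k$, then
\begin{equation}\label{budget}
\sum_{j=1}^k\log\frac{\|f_j\|^2}{\varepsilon_j}\le(1+o(1))\,m .
\end{equation}
The $o(\cdot)$ terms depend only on $b$ and the neuron distribution.
\end{theorem}

\begin{IEEEproof}
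Write $A_t=P_{b,t}$. For a random subnetwork $H$ of size $b$, let $\Pi_t$ be the orthogonal projection onto the range of $A_t^{1/2}H$, and let $Q_t=\E\Pi_t$. By (\ref{ric}),
\begin{equation}\label{fact}
A_{t+1}=A_t^{1/2}(I-Q_t)A_t^{1/2}.
\end{equation}

First, $\eta=\|Q_0\|<1$. Otherwise the compact operator $Q_0$ would fix a unit vector. That vector would lie almost surely in the ranges of two independent subnetworks, contradicting general position. Applying the monotone homogeneous map $\cR_b^{\,t}$ to $A_1\succeq(1-\eta)I$ gives $A_{t+1}\succeq(1-\eta)A_t$. Hence every $A_t$ is invertible, $\|Q_t\|\le\eta$ and $\tr Q_t=b$. By induction, $I-A_t$ is of trace class.

Let $\Lambda_r=-\log\det A_r$ and $S_r=\sum_{t<r}\tr Q_t^2$. For $0\le x\le\eta$ we have $x\le-\log(1-x)\le x+x^2/(2-2\eta)$. Taking determinants in (\ref{fact}) therefore gives
\begin{equation}\label{sand}
m\le\Lambda_r\le m+\frac{S_r}{2(1-\eta)} .
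\end{equation}

It remains to show that $S_r=o(\Lambda_r)$. The idea is to measure how much $A_r$ shrinks the volume of a fresh subnetwork. For an injective map $F:\R^k\to\cH$, put
\[
X_t(F)=\log\det(F^*F)-\log\det(F^*A_tF).
\]
This is minus the log-determinant of the compression of $A_t$ to the range of $F$. Eigenvalue interlacing, applied to $I-A_t$, gives
\begin{equation}\label{inter}
0\le X_t(F)\le\Lambda_t .
\end{equation}
Let the columns of $U$ be an orthonormal basis of the range of $A_t^{1/2}H$. By (\ref{fact}),
\begin{align*}
X_{t+1}(H)-X_t(H)&=-\log\det(I-U^*Q_tU)\\
&\ge\tr(Q_t\Pi_t).
\end{align*}
Taking expectations and summing over $t$ yields $\E X_r(H)\ge S_r$.

Now take $D$ independent subnetworks and concatenate them into $F=[H_1,\dots,H_D]$, which is almost surely injective. Fischer's inequality \cite{hj} says that the determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. Applied to $F^*A_rF$, it gives
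\[
\sum_{i=1}^DX_r(H_i)\le X_r(F)+Y,
\]
where
\[
Y=\sum_{i=1}^D\log\det(H_i^*H_i)-\log\det(F^*F).
\]
The variable $Y$ is nonnegative, is almost surely finite and does not depend on $r$. With (\ref{inter}) we obtain
\[
D\,S_r/\Lambda_r\le\E\min\{D,\ 1+Y/\Lambda_r\}.
\]
Since $\Lambda_r\ge m\to\infty$, the right side tends to $1$ by dominated convergence. As $D$ is arbitrary, $S_r=o(\Lambda_r)$. Now (\ref{sand}) gives (\ref{onenat}), and also $S_r=o(m)$.

By Cauchy--Schwarz, $\sum_{t<r}\|Q_t\|\le\sqrt{rS_r}=o(m)$. Since $\|Q_t\|\le\eta$, equation (\ref{fact}) gives
\[
A_r\succeq\prod_{t<r}(1-\|Q_t\|)\,I\succeq e^{-o(m)}I .
\]
Finally, take $F=[f_1,\dots,f_k]$. The diagonal entries of $F^*A_rF$ are at most $\varepsilon_j$ by Lemma~\ref{dp}, so its determinant is at most $\prod_j\varepsilon_j$. Then (\ref{inter}) gives (\ref{budget}).
\end{IEEEproof}

We next compare frozen and whole networks directly. No assumption is made beyond $\|h\|\le1$, so the result applies to any training set and any bounded activation function.

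\begin{theorem}\label{univ}
Let $\lambda>0$, $K\ge1$, $0<\delta<1$ and $N=4K^2/\delta$. For every neuron distribution,
\begin{equation}\label{square}
m\ge(2N+1)\log\Big(2+\frac N\lambda\Big)\ \Longrightarrow\ (1-\delta)P_m\preceq R_K .
\end{equation}
Neither the square nor the logarithm can be removed:
\begin{enumerate}
\item[(a)] For $K\ge7$ and $\lambda\le K^{-2}$, there are a distribution and a target with $\ip f{R_Kf}\le1/4$ and $\ip f{P_mf}\ge3/4$ for all $m\le K(K-1)/128$.
\item[(b)] There is a distribution for which $P_m\preceq2R_2$ requires $m\ge\frac12\log_2(1/\lambda)-O(1)$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
We construct an operator that frozen neurons reach quickly and that $K$ jointly trained neurons cannot much improve. For positive invertible $M$, let
\[
T(M)=\E\,\frac{hh^*}{\lambda+\ip h{M^{-1}h}} .
\]
This is a regularized form of the map behind Tyler's scatter estimator \cite{tyler}. It is monotone, satisfies $T(M)\preceq I/\lambda$, and satisfies $T(\gamma M)\succeq\gamma T(M)$ for $0<\gamma\le1$. The iteration $M\mapsto I+NT(M)$ started at $I$ is increasing and bounded. By monotone convergence its strong limit satisfies
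\begin{equation}\label{fix}
M_*=I+NT(M_*)\preceq(1+N/\lambda)I .
\end{equation}
Put $P_*=M_*^{-1}$.

We first show that $P_m\preceq P_*$. With $Q=M^{-1/2}T(M)M^{-1/2}$, equation (\ref{ric2}) and $I-Q\preceq(I+Q)^{-1}$ give
\begin{equation}\label{euler}
\cR_1(M^{-1})\preceq(M+T(M))^{-1}.
\end{equation}
Let $\kappa=1/(2+N/\lambda)$. For $0\le c\le1$, put
\[
M_c=I+cNT(M_*),\qquad\gamma(c)=\kappa+(1-\kappa)c .
\]
Then $M_c=(1-c)I+cM_*\succeq\gamma(c)M_*$, so $T(M_c)\succeq\gamma(c)T(M_*)$. By (\ref{euler}),
\[
\cR_1(M_c^{-1})\preceq M_{c'}^{-1},\qquad c'=\min\{1,\ c+\gamma(c)/N\}.
\]
Since $\kappa\le1/2$, we have $\gamma(c')\ge\min\{1,(1+\frac1{2N})\gamma(c)\}$. Moreover $\gamma(0)=\kappa$ and $\log(1+\frac1{2N})\ge\frac1{2N+1}$. Thus, starting from $c=0$, the $m$ steps in (\ref{square}) reach $c=1$. This proves $P_m\preceq P_*$.

We next show that $R_K\succeq(1-\delta)P_*$. As $P_*\preceq I$, it suffices to bound $\cR_K(P_*)$ from below. Put
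\[
y=P_*^{1/2}f,\qquad v_i=\frac{P_*^{1/2}h_i}{\sqrt{\lambda+\|h_i\|_{P_*}^2}},\qquad z_i=\ip y{v_i}.
\]
Let $G$ be the $K\times K$ matrix with zero diagonal and off-diagonal entries $\ip{v_i}{v_j}$. Then
\[
\min_w\big\{\|f-Hw\|_{P_*}^2+\lambda\|w\|^2\big\}=\|y\|^2-z^T(I+G)^{-1}z .
\]
The subtracted term is always at most $\|y\|^2$, and it is at most $2\|z\|^2$ when $\|G\|\le1/2$. By (\ref{fix}), the operator $Q_*=\E[v_iv_i^*]$ equals $(I-P_*)/N$. Hence $\|Q_*\|\le1/N$, and clearly $\tr Q_*\le1$. It follows that
\begin{gather*}
\E\|z\|^2\le K\|y\|^2/N,\\
\E\|G\|_F^2=K(K-1)\tr Q_*^2\le K(K-1)/N .
\end{gather*}
By Markov's inequality, the subtracted term has expectation at most $(2K+4K(K-1))\|y\|^2/N\le\delta\|y\|^2$. This completes the proof of (\ref{square}).

Both examples use one observation. If $\|h\|=1$ and $\Sigma=I/D$ on $\R^D$, then (\ref{ric2}) gives $P_m\succeq(1-1/D)^mI$.

For (a), let $n=\lfloor K(K-1)/32\rfloor$ and let $u_0,\dots,u_n$ be an orthonormal basis of $\R^{n+1}$. Take $f=u_0$ and
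\[
h=(\sqrt n\,u_j+\xi u_0)/\sqrt{n+1},
\]
where $j\in\{1,\dots,n\}$ and $\xi\in\{\pm1\}$ are uniform and independent. Then $\Sigma=I/(n+1)$, so $\ip f{P_mf}\ge1-m/(n+1)\ge3/4$. Two neurons with equal $j$ and opposite $\xi$ represent $f$ exactly, at cost $\lambda(n+1)/2\le1/32$. Among $K$ neurons, the number of such pairs is a sum of pairwise independent indicators with total mean $K(K-1)/(4n)\ge8$. By Chebyshev's inequality it vanishes with probability at most $1/8$. Hence $\ip f{R_Kf}\le1/8+1/32<1/4$.

For (b), take $h$ uniform on the unit circle, so that $P_m\succeq2^{-m}I$. For two neurons at angle $\theta$, the least eigenvalue of $HH^*$ is $1-|\cos\theta|$. Therefore $\|R_2\|\le\E[\lambda/(\lambda+1-|\cos\theta|)]=O(\sqrt\lambda)$.
\end{IEEEproof}

\section{Applications of the Theorems}
We give two training algorithms, according to whether the final size of the network is known. Their accuracy is measured on the unit ball of the kernel space,
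\[
\cB=\{\Sigma^{1/2}v:\|v\|\le1\}.
\]

\subsection{Training Algorithm for a Known Final Size}
The operators $P_k$ need not be computed. Generate $\tau_0,\dots,\tau_m$ by (\ref{sched}), and give neuron $t$ the weight
\begin{equation}\label{alg}
w_t=\frac{\ip{\tilde h_t}{e_{t-1}}}{\lambda+\ip{\tilde h_t}{h_t}},\qquad\tilde h_t=(I+\tau_{m-t}\Sigma)^{-1}h_t .
\end{equation}
By (\ref{step}), the expectation of $\|e_t\|^2_{B_{\tau_{m-t}}}+\lambda\sum_{s\le t}w_s^2$ does not increase with $t$. The expected cost is therefore at most $\ip f{B_{\tau_m}f}$, and rule (\ref{alg}) attains the upper bound of Theorem~\ref{main}.

For $\lambda=0$, the rule differs from I-ELM only in testing the residual against $\tilde h_t$ instead of $h_t$. Early neurons discount the leading eigendirections, because later neurons can repair errors there. Only the last neuron minimizes the actual error.

\begin{corollary}\label{cor}
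Let $\lambda=0$, and let the distribution be balanced with $\sigma_j\sim cj^{-a}$ for some $c>0$ and $a>1$. Let $m_{\rm F}(\varepsilon)$ and $m_{\rm W}(\varepsilon)$ be the least sizes at which, respectively, a frozen rule with $b=1$ and the whole network have expected squared error at most $\varepsilon$ for every $f\in\cB$. As $\varepsilon\to0$,
\begin{gather*}
m_{\rm F}(\varepsilon)\sim\frac{\pi}{\sin(\pi/a)}\Big(\frac c\varepsilon\Big)^{1/a},\\
1\le\frac{m_{\rm F}(\varepsilon)}{m_{\rm W}(\varepsilon)}\le\frac{(a+1)\pi}{a\sin(\pi/a)}+o(1).
\end{gather*}
\end{corollary}

\begin{IEEEproof}
We have $\sup_{f\in\cB}\ip f{B_\tau f}=\sigma_1/(1+\tau\sigma_1)\sim1/\tau$. Comparison with an integral gives
\begin{equation}\label{asym}
\frac{\Phi(\tau)}{(c\tau)^{1/a}}\to\int_0^\infty\log(1+x^{-a})\,dx=\frac\pi{\sin(\pi/a)} .
\end{equation}
Since $\ell(\tau)=O(\log\tau)$, Theorem~\ref{main} gives the first claim.

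The operator $I-R_m$ is an expected projection of rank at most $m$. Testing the whole network on the targets $\sqrt{\sigma_j}\,u_j\in\cB$ gives $\ip{u_j}{R_mu_j}\le\varepsilon/\sigma_j$. Taking the trace,
\[
m_{\rm W}(\varepsilon)\ge\sum_j\Big(1-\frac\varepsilon{\sigma_j}\Big)_+\sim\frac a{a+1}\Big(\frac c\varepsilon\Big)^{1/a}.
\]
Finally, $R_m\preceq P_m$ gives $m_{\rm W}\le m_{\rm F}$.
\end{IEEEproof}

\subsection{Training Algorithm for an Unknown Final Size}
Suppose now that one sequence of networks $f_0=0,f_1,f_2,\dots$ must be accurate at every size. Following the form of the update in \cite{cielm}, we call the sequence \emph{rescaled} if
\[
f_m=\beta_mf_{m-1}+w_mh_m,
\]
where the scalars $\beta_m$ and $w_m$ are chosen before the later neurons are seen. The sequence is \emph{frozen} if every $\beta_m=1$.

\begin{theorem}\label{any}
Assume the conditions of Corollary~\ref{cor}, let $\|h\|=1$, and fix $0\ne f\in\cB$. Put $\varepsilon_m=\E\|f-f_m\|^2$.
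\begin{enumerate}
\item[(a)] I-ELM has $\varepsilon_m=\Omega(m^{-(a-1)/a})$.
\item[(b)] Every frozen sequence has $\varepsilon_m=\Omega(m^{-(a-1)})$.
\item[(c)] There is a rescaled sequence with $\varepsilon_m=O(m^{-\min(a,2)})$ if $a\ne2$, and $\varepsilon_m=O(m^{-2}\log^2m)$ if $a=2$.
\item[(d)] Every rescaled sequence has $\sum_m\|f-f_m\|=\infty$ almost surely. In particular, $\varepsilon_m=O(m^{-p})$ is impossible for $p>2$.
\end{enumerate}
The constants in (a) and (b) may depend on $f$ and on the rule.
\end{theorem}

Part (a) is a version of the lower bound in \cite{bbg} and is included for comparison. The rule in (c) feeds back the accumulated error, an idea also used in the self-balancing walk \cite{als}.

\begin{IEEEproof}
(a) Put $C=(I-\Sigma)^{m-1}$. Then $\E[e_m\mid h_1]=Ce_1$, where $e_1=f-\ip f{h_1}h_1$. Hence $\varepsilon_m$ is at least the variance of $Ce_1$, which by (\ref{bal}) equals
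\[
\ip f{\Sigma f}\tr(\Sigma C^2)-\|C\Sigma f\|^2 .
\]
Here $\ip f{\Sigma f}>0$ and $\|C\Sigma\|\le1/m$. Moreover, $\tr(\Sigma C^2)\ge e^{-2}\sum_{\sigma_j\le1/m}\sigma_j=\Omega(m^{-(a-1)/a})$.

(b) The claim is trivial if all weights vanish almost surely. Otherwise let $t$ be the first index with $\Pr(w_t\ne0)>0$, so that $e_t=f-w_th_t$. For $m>t$, choose $\tau$ with $\Phi(\tau)-\ell(\tau)=m$. By (\ref{asym}), $\tau$ is of order $m^a$. Apply Lemma~\ref{dp} and (\ref{low}) to the remaining $m-t$ neurons:
\[
\varepsilon_m\ge\E\|f-w_th_t\|^2_{B_\tau}\ge\tfrac12\E[w_t^2]\tr(\Sigma B_\tau)-1/\tau .
\]
The trace is of order $\tau^{1/a-1}$, that is, of order $m^{1-a}$. It dominates $1/\tau$.

(c) Write $f=\Sigma^{1/2}v$ with $\|v\|\le1$. The series
\[
\varphi(h)=\sum_j\sigma_j^{-1/2}\ip v{u_j}\ip h{u_j}
\]
converges in mean square, with $\E\varphi^2\le1$ and $\E[\varphi(h)h]=f$. At step $m$, call $j$ \emph{active} if $\sigma_j\ge\sigma_m$, and put $Z_m=\sum_{j\text{ active}}\sqrt{\sigma_j}$. Let $q_j=\sqrt{\sigma_j}/(2Z_m)$ for active $j$ and $q_j=0$ otherwise, so that $\sum_jq_j=1/2$. Let $\Gamma_m=\sum_j(q_j/\sigma_j)u_ju_j^*$ and $D_m=m(f-f_m)$. The rule is
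\begin{equation}\label{alg2}
\begin{aligned}
c_m&=\varphi(h_m)+\ip{h_m}{\Gamma_mD_{m-1}},\\
f_m&=(1-1/m)f_{m-1}+(c_m/m)h_m .
\end{aligned}
\end{equation}
Then $D_m=D_{m-1}+f-c_mh_m$. The conditional mean of $c_mh_m$ is $f+\Sigma\Gamma_mD_{m-1}$, so $\E D_m=0$ for all $m$.

Let $x_j(m)$ be the expected squared norm of the projection of $D_m$ onto the eigenspace of $\sigma_j$, divided by the dimension of that eigenspace. Expanding squares, and using (\ref{bal}) and $\E D_{m-1}=0$, gives
\begin{align*}
x_j(m)&\le(1-2q_j)x_j(m-1)+\sigma_j\E c_m^2,\\
\E c_m^2&\le1+\sum_jq_j^2x_j(m-1)/\sigma_j .
\end{align*}
We claim that $x_j(m)\le2\min\{Z_m\sqrt{\sigma_j},\,m\sigma_j\}$. This holds at $m=0$, with $Z_0=0$. Suppose it holds at $m-1$. As $Z_m$ is nondecreasing, $x_j(m-1)\le\sigma_j/q_j$ for active $j$, so $\E c_m^2\le3/2$. Hence $x_j(m)\le2m\sigma_j$ for all $j$. For active $j$,
\[
x_j(m)\le(1-2q_j)\sigma_j/q_j+2\sigma_j=2Z_m\sqrt{\sigma_j}.
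\]
For inactive $j$ we have $m\sigma_j\le Z_m\sqrt{\sigma_j}$. This proves the claim. Summing over $j$ gives
\[
\varepsilon_m\le\frac{2Z_m^2}{m^2}+\frac2m\sum_{j>m}\sigma_j ,
\]
and the stated rates follow from $\sigma_j\sim cj^{-a}$.

(d) Let $\Pi_J$ project onto the span of the $u_j$ with $\sigma_j\le\sigma_J$, and put $T_J=\tr(\Sigma\Pi_J)$. Then $\sigma_J/T_J=O(1/J)$. For $i\ne k$,
\begin{gather*}
\|\Pi_Jh_i\|^2=T_J,\qquad\|\Pi_Jf\|^2\le\sigma_J,\\
\E\ip{\Pi_Jh_i}{h_k}^2\le\sigma_JT_J .
\end{gather*}
These facts have two consequences. First, by taking one large $J$, the angle between the lines through $f$ and $h_i$ is bounded below uniformly in $i$. Second, as $J\to\infty$ along powers of two, almost surely $\ip{\Pi_Jh_i}{h_k}/T_J\to0$ for all $i\ne k$.

On this almost sure event, suppose that $\sum_m\|f-f_m\|<\infty$. Then $f_m\to f$, and
\[
f_m-f_{m-1}=(\beta_m-1)f_{m-1}+w_mh_m .
\]
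The angle bound gives $|\beta_m-1|+|w_m|=O(\|f_m-f_{m-1}\|)$ for large $m$, and this is summable. The output weights therefore converge in $\ell^1$, so $f=\sum_i\omega_ih_i$ with $\sum_i|\omega_i|<\infty$. By dominated convergence, $\|\Pi_Jf\|^2/T_J\to\sum_i\omega_i^2$ along powers of two. The left side tends to zero, so $f=0$, a contradiction.
\end{IEEEproof}

\section{Examples}
We now evaluate the results analytically for two common activation functions, with $\lambda=0$.

\emph{ReLU neurons.} Let $x$ and $\theta$ be uniform on the sphere $S^d\subset\R^{d+1}$, and let $h(x)=\max(0,\theta^Tx)$, scaled to unit norm. This distribution is balanced. On spherical harmonics of degree $k\ge2$, the eigenvalue of $\Sigma$ is zero for odd $k$ and is asymptotic to a constant times $k^{-(d+3)}$ for even $k$ \cite[App.~D]{bachc}. Counting multiplicities gives $\sigma_j\sim cj^{-a}$ with $a=1+3/d$.

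Table~\ref{tab} collects the consequences of Corollary~\ref{cor} and Theorem~\ref{any}. Its first four rows concern the worst target in $\cB$, and its last two hold for every nonzero target in $\cB$. I-ELM suffers from the curse of dimensionality even on a constant target. Rule (\ref{alg}) uses the same neurons, also revises no weight, and has the order of the whole network.

\begin{table}[h]
\centering
\footnotesize
\caption{Expected squared error of $m$ ReLU neurons on $S^d$}
\label{tab}
\begin{tabular}{ll}
\toprule
Training method & Error\\
\midrule
Whole network & $\Theta(m^{-1-3/d})$\\
Frozen, known size, rule (\ref{alg}) & $\Theta(m^{-1-3/d})$\\
Rescaled, rule (\ref{alg2}), $d>3$ & $\Theta(m^{-1-3/d})$\\
Rescaled, rule (\ref{alg2}), $d\le3$ & $O(m^{-2}\log^2m)$\\
Frozen, unknown size, any rule & $\Omega(m^{-3/d})$\\
I-ELM & $\Omega(m^{-3/(d+3)})$\\
\bottomrule
\end{tabular}
\end{table}

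\emph{Sigmoid neurons.} Sigmoids of nonconstant affine functions are linearly independent if no two of the affine functions agree up to sign \cite{sussmann}. By analyticity, sigmoid neurons are therefore in general position whenever the inputs and the vector of input weights and bias have densities. By Theorem~\ref{nat}, no frozen rule with subnetworks of fixed size converges exponentially in mean square on any nonzero target.

The whole network can do so. Let $x$ and $\theta$ be uniform on $[-1,1]$, let $h_\theta(x)=1/(1+e^{x+\theta})$, and take $f=h_0$. These neurons are rational functions of $e^x$ with distinct poles, so they are in general position. The sigmoid is bounded and analytic in the strip $|\operatorname{Im}z|\le3$, which gives $|\partial_\theta^mh_\theta(x)|\le C\,m!\,3^{-m}$. Interpolate $\theta\mapsto h_\theta$ at the $m$ random biases and evaluate at $\theta=0$. By the Lagrange remainder formula, the resulting network has squared error at most $C^29^{-m}$. On the same target, every frozen rule with fixed subnetwork size has expected squared error at least $e^{-o(m)}$.

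\section{Conclusions}
We have determined what is lost when the subnetworks of an ELM are trained in turn and then frozen. The governing quantity is a log-determinant. For balanced networks with polynomially decaying spectrum, freezing costs a constant factor in size. For analytic neurons it can change the type of convergence. For arbitrary bounded neurons with regularization, it at most squares the required size, up to a logarithm.

The results concern the approximation of a given target. The rules use the kernel operator, and we make no claim about their running time or about generalization from noisy samples. Theorem~\ref{univ} shows that $K^2$ and $\log(1/\lambda)$ are each necessary, but not that their product is. It also remains open to extend the lower bound of Theorem~\ref{main} to subnetworks whose size grows with the network.

\begin{thebibliography}{99}
\bibitem{elm} G.-B. Huang, Q.-Y. Zhu, and C.-K. Siew, ``Extreme learning machine: Theory and applications,'' \emph{Neurocomputing}, vol.~70, pp.~489--501, 2006.
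\bibitem{tu} E. Tu, G. Zhang, L. Rachmawati, E. Rajabally, and G.-B. Huang, ``A theoretical study of the relationship between whole an ELM network and its subnetworks,'' arXiv:1610.09608, 2016.
\bibitem{ielm} G.-B. Huang, L. Chen, and C.-K. Siew, ``Universal approximation using incremental constructive feedforward networks with random hidden nodes,'' \emph{IEEE Trans. Neural Netw.}, vol.~17, no.~4, pp.~879--892, 2006.
\bibitem{cielm} G.-B. Huang and L. Chen, ``Convex incremental extreme learning machine,'' \emph{Neurocomputing}, vol.~70, pp.~3056--3062, 2007.
\bibitem{emelm} G. Feng, G.-B. Huang, Q. Lin, and R. Gay, ``Error minimized extreme learning machine with growth of hidden nodes and incremental learning,'' \emph{IEEE Trans. Neural Netw.}, vol.~20, no.~8, pp.~1352--1357, 2009.
\bibitem{scn} D. Wang and M. Li, ``Stochastic configuration networks: Fundamentals and algorithms,'' \emph{IEEE Trans. Cybern.}, vol.~47, no.~10, pp.~3466--3479, 2017.
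\bibitem{bbg} R. Berthier, F. Bach, and P. Gaillard, ``Tight nonparametric convergence rates for stochastic gradient descent under the noiseless linear model,'' in \emph{Proc. NeurIPS}, 2020.
\bibitem{rr} A. Rahimi and B. Recht, ``Weighted sums of random kitchen sinks: Replacing minimization with randomization in learning,'' in \emph{Proc. NIPS}, 2008.
\bibitem{go} M. Griebel and P. Oswald, ``Stochastic subspace correction in Hilbert space,'' \emph{Constr. Approx.}, vol.~48, pp.~501--521, 2018.
\bibitem{bachq} F. Bach, ``On the equivalence between kernel quadrature rules and random feature expansions,'' \emph{J. Mach. Learn. Res.}, vol.~18, no.~21, 2017.
\bibitem{ogc} C. J. Oates, M. Girolami, and N. Chopin, ``Control functionals for Monte Carlo integration,'' \emph{J. R. Stat. Soc. B}, vol.~79, no.~3, pp.~695--718, 2017.
\bibitem{jacot} A. Jacot, B. \c{S}im\c{s}ek, F. Spadaro, C. Hongler, and F. Gabriel, ``Implicit regularization of random feature models,'' in \emph{Proc. ICML}, 2020.
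\bibitem{dllm} M. Derezi\'nski, F. Liang, Z. Liao, and M. W. Mahoney, ``Precise expressions for random projections: Low-rank approximation and randomized Newton,'' in \emph{Proc. NeurIPS}, 2020.
\bibitem{bertsekas} D. P. Bertsekas, \emph{Dynamic Programming and Optimal Control}, vol.~I, 3rd ed. Athena Scientific, 2005.
\bibitem{srinivas} N. Srinivas, A. Krause, S. Kakade, and M. Seeger, ``Gaussian process optimization in the bandit setting: No regret and experimental design,'' in \emph{Proc. ICML}, 2010.
\bibitem{hj} R. A. Horn and C. R. Johnson, \emph{Matrix Analysis}, 2nd ed. Cambridge University Press, 2012.
\bibitem{tyler} D. E. Tyler, ``A distribution-free M-estimator of multivariate scatter,'' \emph{Ann. Statist.}, vol.~15, no.~1, pp.~234--251, 1987.
\bibitem{als} R. Alweiss, Y. P. Liu, and M. Sawhney, ``Discrepancy minimization via a self-balancing walk,'' in \emph{Proc. STOC}, 2021.
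\bibitem{bachc} F. Bach, ``Breaking the curse of dimensionality with convex neural networks,'' \emph{J. Mach. Learn. Res.}, vol.~18, no.~19, 2017.
\bibitem{sussmann} H. J. Sussmann, ``Uniqueness of the weights for minimal feedforward nets with a given input-output map,'' \emph{Neural Netw.}, vol.~5, no.~4, pp.~589--593, 1992.
\end{thebibliography}
\end{document}
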